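# Optimal Reductions of Distributions: Polynomial Time at Width Two, NP-Hardness at Every Larger Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduction replaces a decomposability test by an equivalent set of tests on smaller distributions. It is optimal if it minimizes first the size of its largest distribution, the width, and then the number of distributions, the height. Lin, Masopust, Wonham and Su asked how to generate optimal reductions. We determine the complexity of this problem at every width. If a reduction of width two exists, which happens exactly for acyclic distributions of size at least three, the optimal height obeys a min–max formula over prefix codes, and an optimal reduction can be computed in polynomial time. For every fixed least width $k\ge3$, deciding whether a given height can be attained is NP-complete. We also settle their questions on substitution-based proofs. Their strengthened proof technique is incomplete, while the variant proposed in their open question validates every reduction.

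## I. Introduction

A distribution assigns the symbols of an alphabet to several components, and a language is decomposable if it can be recovered from what the components observe. This property underlies decentralized supervisory control and the synthesis of synchronous products. Testing it for a regular language is PSPACE-complete [4]. Some distributions nevertheless admit a polynomial test, because one large test can be replaced by several small ones [3]. Such a replacement was named a *reduction* in [2]. Its width governs the cost of each test, and its height is the number of tests.

Lin, Masopust, Wonham and Su [1] studied how to find reductions automatically. Their procedures search through candidates and try to validate each by substitutions, without a guarantee of optimality. Three questions were left unresolved.

1. How can an optimal reduction be generated? This is the main problem of [1].
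2. Is it decidable whether a candidate is a reduction?
3. Is the strengthened substitution-based proof complete? Does it gain power if it may start from arbitrary coarsenings of the candidate's members, rather than only merged ones?

Our main result is a dichotomy for the first question. As in [1], test languages are arbitrary and need not be prefix-closed. The contributions are as follows.

- For an acyclic distribution of size at least three, we give an exact formula for the optimal height (Theorem 9).
- We evaluate this formula, and construct an optimal reduction, in polynomial time (Theorem 12). This covers every distribution that has a reduction of width two.
- For each fixed $k\ge3$, generating an optimal reduction is NP-hard for distributions of least width $k$. The decision version is NP-complete (Theorem 15).
- These results rest on a combinatorial criterion for reductions, which can be checked in polynomial time. It also shows that substitution from arbitrary coarsenings is complete (Theorem 6). Substitution from merged coarsenings is not (Proposition 8).

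The closest work outside supervisory control concerns join dependencies, the relational counterpart of decomposability. Beeri, Fagin, Maier and Yannakakis [5] showed that a join dependency is equivalent to a set of two-component ones exactly when it is acyclic. One dependency per edge of a join tree then suffices. Gyssens and Paredaens [6] decomposed general join dependencies by means of hinges, and Gyssens [7] proved that this minimizes the size of the largest member. These results concern the width and do not minimize the height. Our dichotomy holds for join dependencies as well (Remark 7).

Several tools are borrowed. The cutting procedure in Section III is a form of hinge and clique-separator decomposition [6]–[8]. The counterexamples in Section IV follow the tableau method [9], and rule (1) is a standard rule for multivalued dependencies [10]. The facts on join trees are classical [5], [11]. Kraft-type bounds for separating systems appear in [12], minimax code trees in [13], and dynamic programming over full components of separators in [14].

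Section II fixes notation and Section III collects structural facts. Section IV treats reduction verification. Section V proves the dichotomy, and Section VI concludes.

## II. Preliminaries

A *distribution* $\Delta$ of a finite alphabet $\Sigma$ is a set of non-empty, pairwise incomparable subsets with union $\Sigma$. We call these subsets *blocks*, and $|\Delta|$ is the *size* of $\Delta$. Let $\pi_A$ be the natural projection onto $A^*$. A language $L$ is *$\Delta$-decomposable* if it contains every word $w$ such that $\pi_A(w)\in\pi_A(L)$ for all $A\in\Delta$.

Write $S\sqsubseteq\Delta$ if the possibly empty set $S$ lies in a block of $\Delta$. Write $\Delta\le\Gamma$ if $A\sqsubseteq\Gamma$ for all $A\in\Delta$. It is known that $\Delta\le\Gamma$ exactly when every $\Delta$-decomposable language is $\Gamma$-decomposable [1, Sec. II].

**Definition 1** ([1], [2]). A *reduction* of $\Delta$ is a set $P$ of distributions, each of size less than $|\Delta|$, such that a language is $\Delta$-decomposable if and only if it is $\Gamma$-decomposable for every $\Gamma\in P$. Its *height* is $|P|\ge2$ and its *width* is $\max_{\Gamma\in P}|\Gamma|$. It is *optimal* if it has least width, and least height among reductions of that width.

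Every member $\Gamma$ of a reduction satisfies $\Gamma\ge\Delta$. A single distribution equivalent to $\Delta$ equals $\Delta$, so the condition $|P|\ge2$ is automatic for non-empty $P$.

A distribution is *merged* from $\Delta$ if it arises by partitioning the blocks, taking the union of each class, and keeping the maximal sets. Let $\mathcal U'(P)$ consist of all distributions that lie above some member of $P$. Let $\mathcal U(P)$ consist of those among them that are merged from $\Delta$.

A symbol is *shared* in $\Theta'$ if it belongs to two blocks. Suppose a block $B$ of $\Theta''$ contains every shared symbol of $\Theta'$. *Substituting* $\Theta'$ into $B$ replaces $B$ by the sets $B\cap X$, $X\in\Theta'$, and keeps the maximal sets. A language decomposable for both $\Theta'$ and $\Theta''$ is decomposable for the result [1, Sec. IV-B]. The strengthened proof of [1] tries to obtain $\Delta$ from $\mathcal U(P)$ by substitutions. The open question in [1, Sec. IV-C] is whether starting from $\mathcal U'(P)$ is more powerful.

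The *dependence graph* $G$ of $\Delta$ joins two symbols if they lie in a common block. Adjacency and connectivity always refer to $G$, and connected sets are non-empty. The set of neighbours of $C$ outside $C$ is $N(C)$.

A *join tree* is a tree on the blocks in which the blocks containing any given symbol form a subtree. A distribution is *acyclic* if it has a join tree. One can decide this, and find such a tree, in polynomial time [5], [11].

## III. Some Basic Results

### A. Derivable Distributions

Fix a non-empty set $P$ of distributions. Call a distribution *derivable* if it can be obtained from $\mathcal U'(P)$ by substitutions.

**Lemma 2.** Every distribution above a derivable one is derivable.

*Proof:* We use induction on the derivation. The set $\mathcal U'(P)$ is upward closed. Let $\Theta$ lie above the result of substituting $\Theta'$ into $B\in\Theta''$. If $B\sqsubseteq\Theta$, then $\Theta\ge\Theta''$ and we are done.

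Otherwise, take the maximal members of $\Theta'\cup\{X\in\Theta:X\subseteq B\}$ and those of $\Theta\cup\{B\}$. These distributions lie above $\Theta'$ and $\Theta''$, respectively, so both are derivable. The shared symbols of the first lie in $B$. Substituting it into the block $B$ of the second gives $\Theta$. ∎

We may therefore work with arbitrary covers of $\Sigma$, identifying a cover with its set of maximal members. Keeping non-maximal members during a substitution can only coarsen the result.

For disjoint sets $X,Z$, write $X\perp Z$ if $\{\Sigma-X,\Sigma-Z\}$ is derivable. This relation is symmetric, passes to subsets, and holds when either set is empty. For pairwise disjoint $X,Z,W$,

$$(X\cup Z)\perp W\ \text{ and }\ X\perp Z\quad\Longrightarrow\quad X\perp(Z\cup W).\tag{1}$$

To see this, substitute the first cover into the member $\Sigma-Z$ of the second.

### B. Separators and Cores

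Let $S\sqsubseteq\Delta$. A component $C$ of $G-S$ is *full* if $N(C)=S$. We call $S$ a *separator* if it has at least two full components, and call these its *branches*.

A block $A\supseteq S$ meets at most one branch of $S$, and every other branch is a component of $G-A$. Hence

$$\text{every separator is }N(D)\text{ for a component }D\text{ of }G-A,\text{ for some }A\in\Delta.\tag{2}$$

In particular, the separators and their branches can be listed in polynomial time.

A distribution $\Gamma$ *splits* a family of sets if the family can be partitioned into two non-empty parts so that no block of $\Gamma$ meets members of both. It *avoids* the family if each of its blocks misses some member.

We now cut $\Sigma$ into *pieces*, starting with the single piece $\Sigma$. Suppose a piece $Y$ contains a set $S\sqsubseteq\Delta$ such that $G[Y-S]$ has at least two components. Choose one component $Y_1$, and replace $Y$ by $Y_1\cup S$ and $Y-Y_1$. Fix any run that continues until no cut is possible. A final piece $Y\not\sqsubseteq\Delta$ is a *core*.

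For a core $Y$ and a block $A$, the set $Y-A$ is connected. Let $C_A$ be the component of $G-(A\cap Y)$ containing it, and put

$$\mathcal T_Y=\{C_A:A\in\Delta\}.$$

**Lemma 3.**

1. A run can be computed in polynomial time.
2. For every piece $Y$, each component $D$ of $G-Y$ has $N(D)\sqsubseteq\Delta$. In every cut, $Y_1=Y\cap W$ for a component $W$ of $G-S$.
3. For a core $Y$, the set $\Sigma-C_A$ is the union of $A\cap Y$ and the components $D$ of $G-Y$ with $N(D)\subseteq A$. Moreover, $\Delta$ avoids $\mathcal T_Y$.

*Proof:* 1) A cut separates at least one non-adjacent pair of symbols, and no such pair belongs to both new pieces. So there are at most $|\Sigma|^2$ cuts. An inclusion-minimal set along which $Y$ can be cut is a separator of the distribution induced on $Y$. It can be found by (2).

2) We use induction on the cuts. Each $N(D)$ is a clique, so it cannot meet both $Y_1$ and $Y-S-Y_1$. Hence the union $W$ of $Y_1$ and the components $D$ adjacent to $Y_1$ is a component of $G-S$. For either new piece, a component of its complement is an old component $D$ or has its neighbourhood in $S$.

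3) A component $D$ belongs to $C_A$ exactly when it has a neighbour in $Y-A$. This gives the first statement. A block $A\subseteq Y$ misses $C_A$. Any other block lies in some $D\cup N(D)$, and misses $C_{A'}$ for a block $A'\supseteq N(D)$. ∎

### C. Join Trees

In a join tree $T$, the blocks meeting a connected set $C$ form a subtree, denoted $T_C$.

**Lemma 4.** Let $\Delta$ be acyclic.

1. If $S\sqsubseteq\Delta$ and $C$ is a component of $G-S$, then some block meets $C$ and contains $N(C)$.
2. There are no cores.
3. Given a linear order on the branches of each separator, one can find in polynomial time a join tree in which $T_C$ and $T_{C'}$ are joined by an edge whenever $C,C'$ are consecutive.

*Proof:* 1) Take a block $A\supseteq S$. Each symbol of $N(C)$ occurs in $A$ and in a block of $T_C$. It therefore occurs in the block of $T_C$ nearest to $A$.

2) Suppose $Y$ is a core. The subtrees $T_{C_A}$ have no common vertex, by Lemma 3. By the Helly property, two of them are disjoint. Thus two sets $Y-A$ and $Y-A'$ are disjoint and non-adjacent. Then $Y$ can be cut along $Y\cap A\cap A'$, a contradiction.

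3) Label each tree edge by the intersection of its ends. A spanning tree on the blocks is a join tree exactly when each symbol occurs in one label fewer than the number of blocks containing it.

Fix a separator $S$ with $t$ branches. By 1), $S$ is a proper subset of a block. So no block lies inside $S$, and the subtrees $T_C$ of the components of $G-S$ partition the blocks. For each branch, choose a block that meets it and contains $S$. All blocks on a path between two chosen blocks contain $S$, and hence meet branches. It follows that the subtrees of the branches are linked into a tree by $t-1$ edges labelled $S$.

Replace these edges by a path through the chosen blocks in the prescribed order. The multiset of labels is unchanged, so the result is a join tree. Only edges labelled $S$ have moved, so the separators can be treated one after another. ∎

## IV. Reduction Verification

### A. Counterexamples

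**Lemma 5.**

1. For every family $\mathcal C$ of at least two branches of a separator, there is a language which, for each $\Gamma\ge\Delta$, is $\Gamma$-decomposable exactly when $\Gamma$ does not split $\mathcal C$.
2. For every non-empty family $\mathcal T$ of connected sets, there is a language which, for each $\Gamma\ge\Delta$, is $\Gamma$-decomposable exactly when $\Gamma$ does not avoid $\mathcal T$.

*Proof:* For $r\subseteq\mathbb N^\Sigma$, let $L_r$ consist of the words whose vector of symbol counts belongs to $r$. Call a vector *consistent* if it agrees on each block of $\Gamma$ with some member of $r$. Then $L_r$ is $\Gamma$-decomposable exactly when all consistent vectors belong to $r$.

1) Put $U=\bigcup\mathcal C$ and $r=\{0,\mathbf 1_U\}$. Since $\Gamma\ge\Delta$, a consistent vector is constant on each branch in $\mathcal C$. The consistent vectors outside $r$ are thus exactly the indicators of the parts of splits of $\mathcal C$.

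2) Write $\mathcal T=\{C_1,\dots,C_p\}$ and take $r=\{i\mathbf 1_{C_i}:1\le i\le p\}$. If $\Gamma$ avoids $\mathcal T$, the zero vector is consistent and lies outside $r$.

Otherwise some $B\in\Gamma$ meets every $C_j$. Let $t$ be consistent, agreeing on $B$ with $i\mathbf 1_{C_i}$. If $t(a)=j>0$, then $t$ agrees with $j\mathbf 1_{C_j}$ on every block containing $a$. By connectivity, $t$ equals $j$ throughout $C_j$. Since $B$ meets $C_j$, we get $j=i$. The value $i$ does occur on $B$, so $t=i\mathbf 1_{C_i}$. ∎

### B. A Criterion and a Complete Proof Technique

**Theorem 6.** Let $P$ be a non-empty set of distributions above $\Delta$. The following are equivalent.

1. Every language that is decomposable for all members of $P$ is $\Delta$-decomposable.
2. Both of these conditions hold:
   - (a) every family of at least two branches of a separator is split by some member of $P$;
   - (b) for every core $Y$, some member of $P$ avoids $\mathcal T_Y$.
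3. $\Delta$ can be obtained from $\mathcal U'(P)$ by substitutions.

The conditions can be tested in polynomial time. If they hold, they hold for a subset of $P$ of size polynomial in $|\Sigma|+|\Delta|$.

*Proof:* The distribution $\Delta$ splits the families in (a) and avoids those in (b). So 1) implies 2) by Lemma 5. Soundness of substitution shows that 3) implies 1).

Assume 2). We first show that, for $S\sqsubseteq\Delta$ and any family $\mathcal C$ of components of $G-S$,

$$C\perp\Big(\bigcup\mathcal C-C\Big)\qquad\text{for all }C\in\mathcal C.\tag{3}$$

Use induction on $|S|$, and for fixed $S$ on $|\mathcal C|$. The case $|\mathcal C|=1$ is trivial. Otherwise $\mathcal C$ has a partition into non-empty parts with $\bigcup\mathcal C_1\perp\bigcup\mathcal C_2$. If all members are full, this follows from (a). If a member $D$ is not full, apply (3) to all components of $G-N(D)$ and take $\mathcal C_1=\{D\}$. Now rename the parts so that $C\in\mathcal C_1$. The induction hypothesis for $\mathcal C_1$ and rule (1) give (3).

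In particular, $\{W\cup S,\Sigma-W\}$ is derivable for every component $W$ of $G-S$. By Lemma 3, each cut is the substitution of such a cover into a piece. So the cover by final pieces is derivable.

Let $Y$ be a core. By (b), the cover $\{\Sigma-C_A:A\in\Delta\}$ is derivable. For each component $D$ of $G-Y$ inside $\Sigma-C_A$, remove $D$ from that member by substituting $\{D\cup N(D),\Sigma-D\}$. By Lemma 3, the resulting cover consists of the sets $A\cap Y$ and $D\cup N(D)$. Its shared symbols lie in $Y$. Substituting it into the piece $Y$ replaces $Y$ by subsets of blocks of $\Delta$.

After all cores are treated, we have a derivable cover below $\Delta$. Lemma 2 gives 3).

Condition (b) can be tested directly. To test (a) for a separator, find a member of $P$ that splits the family of all its branches, and recurse on the two parts. Deciding whether a distribution splits a family is a connectivity test. If the recursion gets stuck, (a) fails. Otherwise each subfamily is split at the first step that divides it. A successful test uses only polynomially many members of $P$. ∎

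**Remark 7.** The language $L_r$ is $\Gamma$-decomposable exactly when the relation $r$ satisfies the join dependency $\bowtie\Gamma$. The counterexamples of Lemma 5 all have this form. It is also well known that $\bowtie\Delta$ implies $\bowtie\Gamma$ exactly when $\Delta\le\Gamma$. Hence $P$ is equivalent to $\Delta$ for languages if and only if it is so for relations. In particular, by [5], only acyclic distributions have reductions of width two.

### C. Incompleteness of the Strengthened Proof

**Proposition 8.** There is a reduction $P$ of a distribution $\Delta$, consisting of pairwise incomparable merged distributions, such that $\Delta$ cannot be obtained from $\mathcal U(P)$ by substitutions.

*Proof:* Let $\Delta$ consist of the edges $\alpha_1,\dots,\alpha_4$ and $\beta_1,\dots,\beta_4$, in cyclic order, of two disjoint 4-cycles on $\Sigma_1$ and $\Sigma_2$. Let $P$ consist of

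$$\Gamma_0=\{\Sigma_1,\Sigma_2\},\qquad
\Gamma_1=\{\alpha_1\cup\beta_1\cup\beta_2,\ \alpha_2\cup\beta_3,\ \alpha_3\cup\beta_4,\ \alpha_4\},$$

and the distribution $\Gamma_2$ obtained from $\Gamma_1$ by exchanging $\alpha$ and $\beta$.

The only separator is $\varnothing$, and cutting along it gives the cores $\Sigma_1,\Sigma_2$. Call a distribution *$i$-fine* if it avoids $\mathcal T_{\Sigma_i}$, that is, if each block meets $\Sigma_i$ within an edge. Since $\Gamma_i$ is $i$-fine, $P$ is a reduction by Theorem 6.

Every distribution obtained from $\mathcal U(P)$ lies above $\Delta$. We show that it also has the following properties whenever $\{i,j\}=\{1,2\}$.

- (I) If $X\supseteq\Sigma_i$ and $X'\supseteq\Sigma_j$ are distinct blocks, then $X\cap\Sigma_j\sqsubseteq\Delta$.
- (II) If it is $i$-fine, then no block contains $\Sigma_j$, and it is not $j$-fine.

This suffices, since $\Delta$ violates (II).

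Suppose a merged distribution violates (I). The classes of $X$ and $X'$ then have two edges of cycle $j$ each. Those of $X'$ are opposite, hence so are those of $X$. This gives $X=\Sigma$, which is impossible.

A 1-fine member of $\mathcal U(P)$ lies above $\Gamma_1$. Its distinct blocks containing the first three blocks of $\Gamma_1$ need at least two, one and one $\beta$-edges, respectively. This forces it to equal $\Gamma_1$. The other case is symmetric, so (II) holds initially.

Now let $\Theta$ result from substituting $\Theta'$ into $B\in\Theta''$, where $\Theta'$ and $\Theta''$ satisfy (I) and (II). If $B=\Sigma$, then $\Theta=\Theta'$, so assume $B\ne\Sigma$. Then (I) is inherited from $\Theta''\ge\Theta$. For (II), we use two observations.

First, if $\Theta$ is $i$-fine, then so is $\Theta'$ or $\Theta''$. This follows from Lemma 5 and soundness.

Second, if $\Theta'$ is $i$-fine, then $B\supseteq\Sigma_i$ and $B\cap\Sigma_j\not\sqsubseteq\Delta$. Indeed, all symbols of $\Sigma_i$ are shared in $\Theta'$. If two adjacent symbols of $\Sigma_j$ were unshared, their block would contain $\Sigma_j$, contrary to (II).

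Suppose $\Theta$ is $i$-fine and has a block containing $\Sigma_j$. Then $\Theta''$ has such a block, so it is $\Theta'$ that is $i$-fine. The second observation contradicts (I) for $\Theta''$.

Finally, suppose $\Theta$ is both 1-fine and 2-fine. For a suitable choice of $i,j$, the distribution $\Theta'$ is $i$-fine and $\Theta''$ is $j$-fine. This also contradicts the second observation. ∎

## V. Generation of Optimal Reductions

### A. The Optimal Height at Width Two

A *length assignment* gives each branch $C$ a positive integer $\ell(C)$, subject to Kraft's inequality at every separator $S$:

$$\sum_{C\text{ a branch of }S}2^{-\ell(C)}\le1.$$

The *load* of a block is the total length of the branches that it meets. Define

$$\Lambda(\Delta)=\min_\ell\ \max_{X\in\Delta}\ \sum_{C:\,C\cap X\ne\varnothing}\ell(C).$$

**Theorem 9.** An acyclic distribution $\Delta$ of size at least three has optimal width two and optimal height $\Lambda(\Delta)$. From an optimal length assignment, one can construct in polynomial time an optimal reduction consisting of merged distributions.

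*Proof: Lower bound.* Let $P$ be a reduction of width two. For each separator, the recursive test of (a) produces a binary tree whose leaves are its branches. Label each internal node by the member of $P$ used there. The leaf depths form a length assignment.

Fix a block $X$. Its load is the number of internal nodes, over all trees, that lie above a branch meeting $X$. We show that these nodes have distinct labels.

Let $\Gamma=\{B_0,B_1\}$ with $X\subseteq B_0$. Suppose $\Gamma$ labels a node above a branch $C$ of $S$ that meets $X$. Since $B_0$ meets $C$, the opposite part of the split lies in $B_1-B_0$. The part containing $C$ therefore lies in $B_0-B_1$, and cannot be split by $\Gamma$ again. Every symbol of $S$ is adjacent to the opposite part, so $S\subseteq B_1$.

Suppose $\Gamma$ also labels a node above a branch $C'$ of $S'$ that meets $X$. Then $C\cup C'$ is connected and misses $B_1\supseteq S\cup S'$. Hence $C=C'$ and $S=S'$. Thus every load is at most $|P|$.

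*Upper bound.* Take an optimal assignment $\ell$. By Kraft's theorem, the branches of each separator are the leaves of a full binary tree in which $C$ has depth at most $\ell(C)$. Order the leaves from left to right, and take the join tree $T$ of Lemma 4.

For an internal node $\nu$, let $T_\nu$ be the union of the $T_C$ over the leaves $C$ below $\nu$. These leaves are consecutive, so $T_\nu$ is a subtree. Each block belongs to at most $\Lambda(\Delta)$ of the subtrees $T_\nu$.

Root $T$ and process the subtrees in order of the depth of their top vertices. An earlier subtree that meets the current one contains its top vertex. We can therefore sort the nodes $\nu$ greedily into at most $\Lambda(\Delta)$ classes, with pairwise disjoint subtrees in each class.

For one class, colour a block red if it meets a branch below the left child of a node in that class. Colour all other blocks blue. By disjointness, no red block meets a branch below the right child of such a node. Merging each colour gives a distribution of size two that performs the split at every node of the class.

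Any family of at least two branches of a separator is split at its lowest common ancestor, so (a) holds. Condition (b) is vacuous by Lemma 4. Theorem 6 shows that we have a reduction. ∎

### B. Computing an Optimal Length Assignment

A short length for one branch forces longer lengths for the others, and one block may be charged by many separators. The key fact is that some optimal assignment gives length one to every branch meeting a single suitable block or separator. This continues to hold in the subproblems that arise.

Let $\Delta$ be acyclic. Adding one new symbol to every block changes neither the branches nor the loads, so we assume that $G$ is connected.

Put $e(C)=\ell(C)-1\ge0$. Kraft's inequality becomes $\sum2^{-e(C)}\le2$. A set $Z\sqsubseteq\Delta$ meets at most one branch of a separator $S$. Let $e_S(Z)$ be the value of $e$ on that branch, or $0$ if there is none. Let $b(X)$ be the number of branches meeting a block $X$.

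A *region* is a branch or the whole alphabet. For a region $C$, let $\mathcal S_C$ be the set of separators meeting $C$. An assignment to the branches of these separators is *admissible for $C$* if it satisfies their Kraft inequalities and

$$e_S(N(C))=0\qquad\text{for all }S\in\mathcal S_C.$$

Define

$$g(C)=\min_{e\text{ admissible}}\ \max_{X\in\Delta,\ X\cap C\ne\varnothing}\Big(b(X)+\sum_{S\in\mathcal S_C}e_S(X)\Big).\tag{4}$$

We call the expression in parentheses the *$C$-load* of $X$. Note that $g(\Sigma)=\Lambda(\Delta)$.

A *pivot* of $C$ is a block or separator $Z$ with $N(C)\subsetneq Z\subseteq C\cup N(C)$. An assignment is *centred at $Z$* if $e_S(Z)=0$ for all $S\in\mathcal S_C$. We have

$$e_S(N(C))=\begin{cases}0&\text{if }N(C)\subseteq S,\\ e_S(Z)&\text{otherwise.}\end{cases}\tag{5}$$

Thus an assignment that satisfies the Kraft inequalities and is centred at a pivot is admissible.

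**Lemma 10.** The minimum in (4) is attained by an assignment centred at a pivot.

*Proof:* Among the optimal assignments, choose one minimizing the sum of the $C$-loads. Call $S\in\mathcal S_C$ *free* if $S\supseteq N(C)$. Free separators are pivots, and admissibility places no restriction on them beyond Kraft's inequality.

By (5), it suffices to find a pivot $Z$ with $e_S(Z)=0$ for every free $S$. If no separator is free, take a block that meets $C$ and contains $N(C)$, using Lemma 4.

For the remaining case we use the following observation.

(∗) If a separator $S'$ meets the branch $D$ of $S$, then every branch of $S'$ that misses $S$ lies in $D$.

Indeed, such a branch is connected in $G-S$ and is adjacent to every symbol of $S'\cap D$.

We claim that no two free separators satisfy both $e_S(S')>0$ and $e_{S'}(S)>0$. Suppose they do. Let $D$ be the branch of $S$ meeting $S'$, and $D'$ the branch of $S'$ meeting $S$. Set $e(D)=e(D')=0$, and add one to $e$ on all other branches of $S$ and $S'$. Both Kraft inequalities still hold.

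By (∗), a block that gains one at $S$ meets $D'$, and so loses at least one at $S'$. The same holds with the roles exchanged. Hence no $C$-load increases. By Lemma 4, some block contains $S$ and meets $D$. It meets $C$, and its $C$-load strictly decreases. This contradiction proves the claim.

For free $S$, let $\Omega(S)$ be the union of its branches with $e>0$. Choose a free $Z$ with $|\Omega(Z)|$ largest. Suppose $e_S(Z)>0$ for a free $S$. By the claim, $e_Z(S)=0$, so every branch in $\Omega(Z)$ misses $S$. By (∗), $\Omega(Z)\subseteq\Omega(S)$. The inclusion is strict because $\Omega(S)$ meets $Z$. This contradicts the choice of $Z$. ∎

For a pivot $Z$ of $C$, let $\mathcal K$ be the set of components of $G[C-Z]$. For each set $S$ of the form $N(D)$ with $D\in\mathcal K$, put

$$m_S=\Big\lceil\log_2\sum_{D\in\mathcal K,\ N(D)=S}2^{g(D)}\Big\rceil.$$

Let $g(C,Z)$ be the maximum of the following numbers:

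- $m_S$, for each such $S\ne Z$;
- $m_Z-1$, if $Z$ is a separator;
- $b(Z)$, if $Z$ is a block.

**Lemma 11.** Every $D\in\mathcal K$ is a branch properly contained in $C$, and

$$g(C)=\min_{Z\text{ a pivot of }C}g(C,Z).$$

*Proof:* Since $Z\supseteq N(C)$, each $D\in\mathcal K$ is a component of $G-Z$. If $N(D)\ne Z$, then $N(D)$ has a second full component, containing $Z-N(D)$. If $N(D)=Z$, then $Z$ is not a block, by Lemma 4, so it is a separator. In both cases $D$ is a branch. As $C$ is connected and meets $Z$, we have $D\ne C$ and $N(D)\in\mathcal S_C$.

By Lemma 10, it remains to show that $g(C,Z)$ is the optimum over assignments centred at $Z$. Each $S\in\mathcal S_C$ either lies in $Z$ or meets exactly one $D\in\mathcal K$.

*Constraints.* Let $S$ meet $D$. If $N(D)\not\subseteq S$, then $e_S(Z)=e_S(N(D))$. If $N(D)\subseteq S$, all branches of $S$ lie in $D$, and both values are zero. So on $\mathcal S_D$, being centred at $Z$ is exactly admissibility for $D$.

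Let $S\subseteq Z$. Its branches are the sets $D\in\mathcal K$ with $N(D)=S$, together with the branch containing $Z-S$ when $S\ne Z$. That last branch must have $e=0$. The remaining constraint is

$$\sum_{D\in\mathcal K,\ N(D)=S}2^{-e(D)}\le\begin{cases}1&\text{if }S\ne Z,\\2&\text{if }S=Z.\end{cases}\tag{6}$$

*Loads.* A block meeting $C$ either equals $Z$, with $C$-load $b(Z)$, or meets exactly one $D\in\mathcal K$. Let $X$ meet $D$, and let $S\in\mathcal S_C-\mathcal S_D$ differ from $N(D)$. If $N(D)\not\subseteq S$, then $e_S(X)=e_S(Z)=0$. Otherwise $D$ is a non-full component of $G-S$, and again $e_S(X)=0$. Thus the $C$-load of $X$ is its $D$-load plus $e(D)$.

The subproblems for the sets $D$ can therefore be optimized independently. For each $S\subseteq Z$, we must then minimize $\max_D(g(D)+e(D))$ subject to (6). A bound $t$ is attainable exactly when the values $e(D)=t-g(D)$ are non-negative and satisfy (6). The least such $t$ is $m_S$ for $S\ne Z$. It is $m_Z-1$ for $S=Z$, where non-negativity holds because $Z$ has at least two branches. ∎

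**Theorem 12.** One can decide in polynomial time whether a distribution has a reduction of width two and, if it has, construct an optimal reduction.

*Proof:* By Remark 7 and Theorem 9, such a reduction exists exactly when $\Delta$ is acyclic and $|\Delta|\ge3$. By (2), there are polynomially many regions and pivots. Evaluate Lemma 11 in order of increasing region size. The values of $g$ are polynomially bounded, since lengths at most $|\Sigma|$ give an admissible assignment. So all sums have polynomially many bits. Retracing the minimizing choices gives an optimal length assignment, and Theorem 9 gives the reduction. ∎

**Example 13.** Write blocks as strings of symbols, and let $\Delta=\{ab,ac,ad,de,df\}$. The separator $a$ has branches $b,c,def$, and the separator $d$ has branches $e,f,abc$. Give length one to $def$ and $abc$, and length two to the others. The maximum load is three, which Lemma 11 shows to be optimal. An optimal reduction is

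$$\{abc,adef\},\qquad\{abcd,def\},\qquad\{abde,acdf\}.$$

Its last member separates $b$ from $c$ and $e$ from $f$ simultaneously.

### C. Larger Widths

At width $k\ge3$, one distribution can serve $k-1$ separators around the same block. Cores restrict which separators may be grouped together. We use this to encode the following grouping problem.

**Lemma 14.** Fix $q\ge2$. From a 3-CNF formula, with distinct variables in each clause, one can construct in polynomial time a set $I$ and subsets $U_1,\dots,U_m$, with $q$ dividing both $|I|$ and $m$, such that:

1. if the formula is satisfiable, $I$ has a partition into $q$-sets such that every $U_c$ contains one of them;
2. if some family of disjoint $q$-sets has a member inside every $U_c$, the formula is satisfiable.

*Proof:* For each variable $v$, take a new set $V_v$ of $2q$ elements, with two distinct, intersecting $q$-subsets $H_v$ and $H_{\neg v}$. Let $I=\bigcup_vV_v$. List all sets $V_v-\{x\}$ with $x\in V_v$. For each clause, also list the union of the sets $H_\lambda$ over its literals $\lambda$. Repeat entries until $q$ divides their number.

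Given a satisfying assignment, partition each $V_v$ into the set of its true literal and the complement of that set. This proves 1).

For 2), each $V_v$ contains a member of the family. Removing an element of that member shows that $V_v$ contains a second one. So $V_v$ is the union of two members, and every member inside $I$ lies in a single $V_v$. A member inside a clause set must then equal $H_\lambda$ for a literal of that clause. Since $H_v$ and $H_{\neg v}$ cannot both be members, these literals can all be made true. ∎

**Theorem 15.** Fix $k\ge3$. Given $\Delta$ and $h$, it is NP-complete to decide whether $\Delta$ has a reduction of width at most $k$ and height at most $h$. Hardness holds for distributions whose least width is exactly $k$.

*Proof:* Membership in NP follows from Theorem 6. For hardness, apply Lemma 14 with $q=k-1$, taking $I$ disjoint from $J=\{1,\dots,m\}$.

*Construction.* For $i\in I$, introduce symbols $s_i,t_i$. For $c\in J$, introduce a symbol $r_c$ and a set $K_c=\{a_{c,1},\dots,a_{c,k}\}$, indexed cyclically. The blocks are

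$$\begin{aligned}
A&=\{s_i:i\in I\}\cup\{r_c:c\in J\},\\
B_i&=\{s_i,t_i\}\cup\{r_c:i\in U_c\}&&(i\in I),\\
E_{c,j}&=\{r_c,a_{c,j},a_{c,j+1}\}&&(c\in J,\ 1\le j\le k).
\end{aligned}$$

Set $h=(|I|+m)/q$.

Put $F_i=\{t_i\}$ and $F_c=K_c$. For $x\in I\cup J$, let $S_x=N(F_x)$. Thus $S_i=B_i-\{t_i\}$ and $S_c=\{r_c\}$, and these are distinct proper subsets of $A$. Let $M_x$ be the component of $G-S_x$ containing $A-S_x$.

By (2), the only possible separators are the sets $S_x$ and $E_{c,j}$. The latter have just one full component. So the separators are the sets $S_x$, each with exactly two branches, $F_x$ and $M_x$. Moreover,

$$K_c\subseteq M_x\quad\text{unless }x=c\text{ or }x\in U_c.\tag{7}$$

Cutting off the sets $F_x$ gives the final pieces $A$, $B_i$ and $Y_c=K_c\cup\{r_c\}$. The cores are the sets $Y_c$. The minimal members of $\mathcal T_{Y_c}$ are the sets $K_c-E_{c,j}$. Hence a distribution avoids $\mathcal T_{Y_c}$ exactly when each block meets $K_c$ within an edge of its cycle. Such a distribution above $\Delta$ has at least $k$ blocks meeting $K_c$.

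Every reduction therefore has width at least $k$. This width is attained by taking $\{F_x\cup S_x,\Sigma-F_x\}$ for each $x$, and $\{(\Sigma-K_c)\cup E_{c,j}:1\le j\le k\}$ for each $c$.

*A satisfiable formula gives height at most $h$.* Take the partition of Lemma 14. For each part $Q=\{i_1,\dots,i_q\}$, merge $\Delta$ into $k$ classes. For $j\le q$, class $j$ consists of $B_{i_j}$ and the blocks $E_{c,j}$ with $Q\subseteq U_c$. Class $k$ contains all remaining blocks.

Only class $j$ contains $t_{i_j}$, and its union misses $M_{i_j}$. So this distribution splits $\{F_i,M_i\}$ for all $i\in Q$. It also avoids $\mathcal T_{Y_c}$ whenever $Q\subseteq U_c$.

Next partition $J$ arbitrarily into $q$-sets. For each part $Q'$, take the distribution with blocks $Y_c$, $c\in Q'$, and $\Sigma-\bigcup_{c\in Q'}K_c$. It splits $\{F_c,M_c\}$ for all $c\in Q'$. By Theorem 6, these $h$ distributions together form a reduction.

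*Height at most $h$ gives a satisfying assignment.* Let $P$ be a reduction of width at most $k$ and height at most $h$. Assign each $x\in I\cup J$ to a member of $P$ that splits $\{F_x,M_x\}$.

Fix $\Gamma\in P$, and choose a block $X_A\in\Gamma$ containing $A$. For each $x$ assigned to $\Gamma$, choose a block $X_x\in\Gamma$ containing $B_x$ if $x\in I$, or $E_{x,1}$ if $x\in J$. This block contains $S_x$ and meets $F_x$, so it misses $M_x$. Consequently $X_x\cap A=S_x$.

The chosen blocks are therefore distinct, and at most $q$ indices are assigned to $\Gamma$. There are $qh$ indices altogether. So every member of $P$ receives exactly $q$, and the chosen blocks are all of its blocks.

Now fix $c\in J$, and take $\Gamma\in P$ avoiding $\mathcal T_{Y_c}$. All $k$ blocks of $\Gamma$ meet $K_c$. For any $x$ assigned to $\Gamma$, the block $X_x$ meets $K_c$ and misses $M_x$. By (7), $x=c$ or $x\in U_c$. The case $x=c$ is impossible, because $X_A$ meets both $K_c$ and $M_c$.

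Thus the disjoint $q$-sets assigned to the members of $P$ include one inside every $U_c$. By Lemma 14, the formula is satisfiable. ∎

## VI. Conclusions

Optimal reductions can be generated in polynomial time when the least width is two. Unless $\mathrm P=\mathrm{NP}$, this is impossible for each larger fixed least width. At those widths the difficulty lies in choosing which splits share a distribution, since a proposed reduction can always be verified in polynomial time. For validation by substitutions, replacing $\mathcal U(P)$ by $\mathcal U'(P)$ turns the incomplete technique of [1] into a complete one.
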